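# A Short Convergence Proof for the Fast Inexact Proximal Method in Sparse Elliptic Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathcal O(1/k^2)$ estimate stated by Schindele and Borzì for their fast inexact proximal method is proved, with their constants, for admissible starting points and all $k\ge1$. The proof evaluates one inequality at two points and sums a convergent series. It needs no lemma of Gronwall type. The linear control case requires no further hypothesis. In the bilinear case we assume, as the original proof does, that the tolerances are at most one and that coercivity, convexity and the Lipschitz bound extend to the extrapolated points. Examples show that the estimate can fail at $k=0$, and that it can fail without the hypothesis on the extrapolated points.

## Keywords

Sparse Control, Elliptic Equations, Inexact Gradients, FISTA, Convergence Rate

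## 1. Introduction

An $L^1$ control cost produces optimal controls with small support [1]. It also leads to nonsmooth problems of the form

$$\min_{u_a\le u\le u_b}\ \hat J(u):=\frac12\|S(u)-z\|^2+\frac\alpha2\|u\|^2+\beta\|u\|_{L^1},\tag{1.1}$$

where $S(u)$ solves an elliptic equation with a linear or bilinear control. Schindele and Borzì [2] treat (1.1) with a fast inexact proximal (FIP) method. This is the accelerated scheme FISTA [3] [4], with the state and adjoint equations of step $k$ solved up to the tolerance $\varepsilon_k=\varepsilon_0/(k+1)^3$. Their main result ([2], Theorem 5.8) is

$$\hat J(u_k)-\hat J(u^*)\le\frac{2L\|u_0-u^*\|^2+2c\,\|u_b-2u_a\|\,\varepsilon_0}{(k+1)^2},\tag{1.2}$$

where $u^*$ is the minimizer and the constants $L$ and $c$ are recalled below.

The proof in [2] has a gap at its inequality (5.13), where the accumulated error is estimated with the last and smallest tolerance only. If each term keeps its own tolerance, the same estimates give a harmonic sum and an extra factor $\log k$.

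The general theory of inexact acceleration avoids this factor; see Schmidt, Le Roux and Bach [5], Attouch and Peypouquet [6], and the recent treatment by Salzo [7]. These are the closest earlier proofs. They derive an implicit inequality for an energy and resolve it with a discrete Gronwall (Bihari–LaSalle) lemma. For the FIP method, this approach gives a numerator $2L(\|u_0-u^*\|+Cc\varepsilon_0/L)^2$ with an absolute constant $C$. That establishes the order of convergence. However, it does not imply (1.2) when $c\varepsilon_0/L$ is large compared with the admissible set. We know of no earlier complete proof of (1.2).

Our aim is to prove (1.2) directly, without such a lemma. Comparing an iterate with $u^*$ bounds the energy regardless of all earlier errors. We use this bound for the first steps and add up the errors of the remaining ones. The result holds for admissible $u_0$ and $k\ge1$, with $\|u_b-u_a\|\le\|u_b-2u_a\|$ in the error term. In the bilinear case it requires Assumption 1 below, which lists what the proof in [2] uses about the tolerances and the extrapolated points.

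Several ingredients are known. The energy is that of Beck and Teboulle [4]. Its recursion is obtained from a single comparison point, as in [8] [9]; see also [10]. In the linear case we measure distances with the quadratic form behind the surrogate functional of [11], and we absorb the error by the usual completion of a square. We have not found the treatment of the first steps, or its use to obtain (1.2), in earlier work.

Sections 2 and 3 describe the problems and the method. Section 4 contains the proof. Section 5 gives two examples concerning the hypotheses, and Section 6 concludes.

## 2. Linear and Bilinear Elliptic Control Problems

This section fixes the notation. Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded domain, and let $A:H_0^1(\Omega)\to H^{-1}(\Omega)$ be a bounded and coercive second-order elliptic operator. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The data are $\alpha,\beta>0$ and $f,z,u_a,u_b\in L^2(\Omega)$, with $u_a\le0\le u_b$ and $u_a<u_b$. We set

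$$U_{ad}:=\{u\in L^2(\Omega):u_a\le u\le u_b\},\qquad D:=\|u_b-u_a\|,$$

so that $D$ is the diameter of $U_{ad}$. We write $\hat J_2:=\hat J-\beta\|\cdot\|_{L^1}$ for the smooth part of (1.1).

In the *linear case*, the state $y=S(u)$, the adjoint state $p$ and the gradient are given by

$$Ay+u=f,\qquad A^*p=z-y,\qquad\nabla\hat J_2(u)=\alpha u+p.$$

Let $\sigma$ be the norm of $A^{-1}$ on $L^2(\Omega)$. The constants of [2] are

$$L=\alpha+\|A^{-*}A^{-1}\|=\alpha+\sigma^2,\qquad c=\|A^{-*}A^{-1}\|+\|A^{-*}\|=\sigma^2+\sigma.\tag{2.1}$$

In the *bilinear case*, we have

$$(A+u)y=f,\qquad(A^*+u)p=z-y,\qquad\nabla\hat J_2(u)=\alpha u+py.$$

Here $L$ is a Lipschitz constant of $\nabla\hat J_2$, and

$$c=C_1^2\big(2C_1\|f\|+\|f\|+C_1+1+\|z\|\big),\tag{2.2}$$

where $C_1$ is the constant in the coercivity inequality

$$\|\psi\|^2+\|\nabla\psi\|^2\le C_1\langle(A+u)\psi,\psi\rangle,\qquad\psi\in H_0^1(\Omega).\tag{2.3}$$

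In [2], a lower bound on $u_a$ secures (2.3) on $U_{ad}$. A second hypothesis there gives $\|S''(u)(h,h)\|\,\|S(u)-z\|\le\alpha\|h\|^2$ on $U_{ad}$. The second derivative

$$\hat J_2''(u)(h,h)=\|S'(u)h\|^2+\langle S(u)-z,S''(u)(h,h)\rangle+\alpha\|h\|^2$$

is then nonnegative, so $\hat J_2$ is convex on $U_{ad}$.

## 3. The Fast Inexact Proximal Method

We now state Algorithm 5 of [2]. Its stopping test only truncates the sequence and is omitted. Where two formulas appear, the second refers to the bilinear case.

**Algorithm 1 (FIP method).** Choose $u_0\in U_{ad}$ and $\varepsilon_0>0$. Set $v_0=u_0$ and $t_0=1$. For $k=1,2,\dots$, put $v=v_{k-1}$ and $\varepsilon_k=\varepsilon_0/(k+1)^3$, and proceed as follows.

1. Find $\tilde y,\tilde p\in H_0^1(\Omega)$ whose residuals satisfy $\|\rho_1\|,\|\rho_2\|\le\varepsilon_k$, where
$$\rho_1=A\tilde y+v-f,\qquad\rho_2=A^*\tilde p+\tilde y-z,$$
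$$\text{resp.}\quad\rho_1=(A+v)\tilde y-f,\qquad\rho_2=(A^*+v)\tilde p+\tilde y-z.$$
2. Set $g_k=\alpha v+\tilde p$, resp. $g_k=\alpha v+\tilde p\tilde y$.
3. Let $u_k$ be the minimizer over $U_{ad}$ of
$$Q_k(u):=\beta\|u\|_{L^1}+\langle g_k,u-v\rangle+\tfrac L2\|u-v\|^2.$$
It is obtained by soft thresholding $v-g_k/L$ at the level $\beta/L$ and projecting onto $U_{ad}$.
4. Set $t_k=\frac12+\sqrt{t_{k-1}^2+\frac14}$ and $v_k=u_k+\frac{t_{k-1}-1}{t_k}(u_k-u_{k-1})$.

The points $v_k$ may leave $U_{ad}$. This is harmless in the linear case, but in the bilinear case $A+v_k$ may be singular.

**Assumption 1 (bilinear case only).** *We have $\varepsilon_1\le1$. There is a convex set $V$, containing $U_{ad}$ and all $v_k$, on which* (2.3) *holds and $\hat J_2$ is convex with $L$-Lipschitz gradient.*

The proof in [2] uses both conditions. The first appears explicitly in the derivation of (2.2). The second is used tacitly, when estimates for points of $U_{ad}$ are applied at $v_k$. If all $v_k$ are admissible, one can take $V=U_{ad}$.

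With $t_{-1}:=0$, we have $t_{k-1}^2-t_{k-1}=t_{k-2}^2$ for $k\ge1$. Moreover,

$$\tfrac12(k+1)\le t_{k-1}\le\tfrac59(k+1),\qquad t_{k-1}^2\le\tfrac18(k+1)^3.\tag{3.1}$$

Indeed, $\frac12\le t_k-t_{k-1}\le\frac12+\frac1{8t_{k-1}}$. This gives the lower bound and shows that $t_k-t_{k-1}\le\frac59$ for $k\ge4$. The upper bound follows because $t_0,\dots,t_3$ are at most $1,\ 1.62,\ 2.2,\ 2.76$. The last inequality is an equality for $k=1$ and follows from the upper bound for $k\ge2$.

## 4. Convergence Analysis of the FIP Method

Throughout this section, Assumption 1 is in force in the bilinear case. To treat both cases together, we define

$$q(h):=\|A^{-1}h\|^2+\alpha\|h\|^2,\quad\kappa:=1\quad\text{(linear)},\qquad\qquad q(h):=0,\quad\kappa:=\tfrac9{25}\quad\text{(bilinear)},$$

and $|h|^2:=L\|h\|^2-q(h)$. Then $0\le|h|^2\le L\|h\|^2$. For $u\in U_{ad}$ and $v=v_{k-1}$, we have

$$\tfrac12q(u-v)\le\hat J_2(u)-\hat J_2(v)-\langle\nabla\hat J_2(v),u-v\rangle\le\tfrac L2\|u-v\|^2.\tag{4.1}$$

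The left inequality is an identity in the linear case and expresses convexity in the bilinear case. The right one follows by integrating the gradient from $v$ to $u$.

The gradient error $e_k:=g_k-\nabla\hat J_2(v_{k-1})$ enters only through

$$\eta_k(h):=2\langle e_k,h\rangle-q(h).$$

To estimate it in the bilinear case, we use the classical inequality

$$\|\psi\|_{L^4}^4\le\tfrac1{\sqrt3}\,\|\psi\|^{4-n}\|\nabla\psi\|^n,\qquad\psi\in H_0^1(\Omega),\quad n\le3.\tag{4.2}$$

For $n=1$ it is due to Sz.-Nagy [12]. For $n=2,3$ it is Ladyzhenskaya's inequality, which holds even with the constant $\frac12$; see ([13], Section II.3).

**Lemma 4.1.** *For all $h\in L^2(\Omega)$, we have $\eta_k(h)\le2\kappa c\varepsilon_k\|h\|$. In the linear case, we also have $\eta_k(h)\le c^2\varepsilon_k^2/L$.*

*Proof.* In the linear case, $e_k=A^{-*}(\rho_2-A^{-1}\rho_1)$. Put $s:=\|A^{-1}h\|/\sigma\le\|h\|$. By (2.1), $\langle e_k,h\rangle\le c\varepsilon_ks$ and $q(h)\ge Ls^2$. Hence $\eta_k(h)\le2c\varepsilon_ks-Ls^2$, which gives both claims.

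In the bilinear case, put $G:=(A+v_{k-1})^{-1}$. Let $\psi=G\phi$ or $\psi=G^*\phi$, where $C_1\|\phi\|=1$, and put $\xi:=\|\psi\|$. By (2.3), $\xi^2+\|\nabla\psi\|^2\le\xi$. Thus $\xi\le1$, and (4.2) gives

$$\|\psi\|_{L^4}^8\le\tfrac13\,\xi^{8-n}(1-\xi)^n\le\tfrac13\cdot\tfrac{7^7}{8^8}<\tfrac1{60}<\kappa^4,$$

since the polynomial is largest at $\xi=1-n/8$. By scaling and Hölder's inequality,

$$\|G\phi\|\le C_1\|\phi\|,\qquad\|(G^*\phi_1)(G\phi_2)\|\le\kappa C_1^2\|\phi_1\|\|\phi_2\|$$

for all $\phi,\phi_1,\phi_2\in L^2(\Omega)$. We apply these bounds to

$$e_k=(\tilde p-p)\tilde y+p(\tilde y-y)=G^*(\rho_2-G\rho_1)\cdot G(f+\rho_1)+G^*(z-Gf)\cdot G\rho_1.$$

Since $\varepsilon_k\le1$, we obtain

$$\|e_k\|\le\kappa C_1^2\varepsilon_k\big[(1+C_1)(\|f\|+1)+\|z\|+C_1\|f\|\big]=\kappa c\varepsilon_k.\qquad\square$$

For $k\ge0$, let $w_k:=\hat J(u_k)-\hat J(u^*)\ge0$. Put $r_0:=u_0-u^*$ and, for $k\ge1$,

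$$r_k:=t_{k-1}u_k-(t_{k-1}-1)u_{k-1}-u^*.$$

We define the scaled energy and the scaled tolerance by

$$E_k:=\frac{2t_{k-1}^2w_k+|r_k|^2}{LD^2},\qquad\delta:=\frac{c\varepsilon_0}{LD}.$$

Note that $E_0\le\|u_0-u^*\|^2/D^2\le1$. The next lemma bounds $E_k$ in two ways.

**Lemma 4.2.** *Let $k\ge1$ and $t=t_{k-1}$. Then $\|r_k\|\le tD$ and*

$$E_k-E_{k-1}\le\frac{t^2\,\eta_k(-r_k/t)}{LD^2},\tag{4.3}$$

$$E_k\le\min\{E_{k-1},\,5t^2\}+\frac{\kappa\delta}4.\tag{4.4}$$

*Proof.* Let $v=v_{k-1}$ and $u\in U_{ad}$. Since $u_k$ minimizes the $L$-strongly convex function $Q_k$, we have $Q_k(u_k)+\frac L2\|u_k-u\|^2\le Q_k(u)$. We insert the upper bound of (4.1) at $u_k$ and the lower bound at $u$. This gives

$$2\big(\hat J(u_k)-\hat J(u)\big)+|u_k-u|^2\le|v-u|^2+\eta_k(u-u_k).\tag{4.5}$$

By Lemma 4.1, (3.1) and $\|u-u_k\|\le D$, the error term satisfies

$$\frac{t^2\,\eta_k(u-u_k)}{LD^2}\le\frac{2\kappa\delta\,t^2}{(k+1)^3}\le\frac{\kappa\delta}4.\tag{4.6}$$

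First take $u=(1-\frac1t)u_{k-1}+\frac1tu^*$. Then $t(u_k-u)=r_k$, so $\|r_k\|\le tD$. The definition of $v_{k-1}$ gives $t(v-u)=r_{k-1}$. By convexity,

$$t^2\big(\hat J(u)-\hat J(u^*)\big)\le(t^2-t)w_{k-1}=t_{k-2}^2w_{k-1}.$$

Multiplying (4.5) by $t^2/(LD^2)$ therefore yields (4.3). With (4.6), it also yields $E_k\le E_{k-1}+\kappa\delta/4$.

Next take $u=u^*$. The extrapolation coefficient lies in $[0,1]$, so $\|v-u^*\|\le2D$. Hence (4.5) gives $2w_k\le4LD^2+\eta_k(u^*-u_k)$. Together with $|r_k|^2\le t^2LD^2$ and (4.6), this proves $E_k\le5t^2+\kappa\delta/4$. $\square$

We are ready for the main result. It implies (1.2) for $k\ge1$, because $0\le u_b-u_a\le u_b-2u_a$.

**Theorem 4.3.** *Let $(u_k)$ be generated by Algorithm 1 from $u_0\in U_{ad}$, and let $u^*$ solve* (1.1). *In the linear case, let $L$ and $c$ be given by* (2.1). *In the bilinear case, let Assumption 1 hold and let $c$ be given by* (2.2). *Then, for all $k\ge1$,*

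$$\hat J(u_k)-\hat J(u^*)\le\frac{2L\|u_0-u^*\|^2+2c\,\|u_b-u_a\|\,\varepsilon_0}{(k+1)^2}.$$

*Proof.* By (3.1), $w_k\le2LD^2E_k/(k+1)^2$. It therefore suffices to prove

$$E_k\le E_0+\delta.\tag{4.7}$$

Let $N$ be the smallest integer with $N\ge3$ and $\delta\le8N^2$.

*First steps.* If $2\le k\le N-2$, then $8(k+1)^2<\delta$, and so $5t_{k-1}^2\le\frac{125}{648}\delta<\frac15\delta$. For $k=1$, the minimum in (4.4) is at most $E_0$. Thus (4.4) gives

$$E_k\le E_0+\Big(\frac15+\frac\kappa4\Big)\delta,\qquad1\le k\le N-2.\tag{4.8}$$

The coefficient of $\delta$ is $0.45$ in the linear case and $0.29$ in the bilinear case.

*Remaining steps.* Let $k\ge N-1$. We sum (4.3) over the steps $j=N-1,\dots,k$ and write $m=j+1$. Each series below has decreasing terms, and we bound it by its first term plus the corresponding integral.

In the linear case, the second bound of Lemma 4.1, (3.1) and $\delta\le8N^2$ give

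$$E_k-E_{N-2}\le\frac{25}{81}\sum_{m\ge N}\frac{\delta^2}{m^4}\le\frac{200}{81}\Big(\frac1{N^2}+\frac1{3N}\Big)\delta\le\frac{400}{729}\,\delta<0.55\,\delta.$$

In the bilinear case, assume inductively that (4.7) holds for all indices below $k$. For $1\le j\le k$, (4.4) gives

$$\|r_j\|^2/D^2\le E_j\le1+1.09\,\delta\le9N^2.$$

Hence $\|r_j\|/D\le\min\{t_{j-1},3N\}\le\frac59\min\{m,6N\}$. Since $2\kappa(\frac59)^2=\frac29$, the first bound of Lemma 4.1 gives

$$E_k-E_{N-2}\le\frac{2\delta}9\sum_{m\ge N}\frac{\min\{m,6N\}}{m^2}\le\frac29\Big(\frac1N+\ln6+1\Big)\delta<0.7\,\delta.$$

In both cases, adding (4.8) at the index $N-2$ proves (4.7). $\square$

**Remark 4.1.** *In the linear case, the order of convergence alone needs no splitting into two ranges. Inequality* (4.3) *and Lemma 4.1 hold for arbitrary tolerances, and summing gives*

$$\hat J(u_k)-\hat J(u^*)\le\frac2{(k+1)^2}\Big(L\|u_0-u^*\|^2+\frac{c^2}L\sum_{j=1}^kt_{j-1}^2\varepsilon_j^2\Big).$$

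*Thus $\sum_j j^2\varepsilon_j^2<\infty$ suffices here, whereas the general bound in* [5] *requires $\sum_j j\varepsilon_j<\infty$.*

**Remark 4.2.** *The explicit constant in* (4.2) *serves only to recover the value* (2.2) *of $c$. Given any bound $\|e_k\|\le c'\varepsilon_k$, the bilinear argument proves Theorem 4.3 with $c=\frac{25}9c'$.*

## 5. Examples

In [2], the estimate (1.2) is stated for $k\ge0$ and without a condition on the points $v_k$. The following examples show that it is false in that generality.

**Example 1** (*The index $k=0$*). In the linear case, take $f=z=0$, $u_a=0$ and $u_b=1$, so that $u^*=0$. Let $u_0\equiv s\in(0,1)$ and $\varepsilon_0=s^2$. At $k=0$, the left side of (1.2) is at least $\beta s|\Omega|$, while the right side is $\mathcal O(s^2)$. The estimate fails for small $s$.

**Example 2** (*A singular extrapolated point*). In the bilinear case, take $\Omega=(0,\pi)$, $A=-d^2/dx^2$, $f=z=0$, $\beta=\alpha$, $u_a=u_0=0$, $\varepsilon_0=1$, and a constant $u_b$. On $U_{ad}$ we have $S=0$. Hence the hypotheses stated in [2] hold, with $L=\alpha$, $u^*=0$, and $c$ independent of $u_b$. Step 3 of Algorithm 1 becomes

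$$u_k=\min\{u_b,\,(-\tilde p\tilde y/\alpha-1)_+\}.$$

Put $b_\lambda:=(\lambda\sin^2x-1)_+$ and $v:=b_2+\frac{t_1-1}{t_2}(b_2-b_\lambda)$. The smallest Dirichlet eigenvalue of $A+v$ is continuous in $\lambda$, is positive at $\lambda=2$, and tends to $-\infty$ as $\lambda\to\infty$. Fix $\lambda>2$ for which it vanishes, and let $\varphi>0$ be the eigenfunction with $\|\varphi\|=1$.

Let $u_b\ge\lambda$. Choose $\tilde y=-\tilde p=\sqrt{\alpha\lambda}\,\sin x$ in the first iteration and $\tilde y=-\tilde p=\sqrt{2\alpha}\,\sin x$ in the second. Then $u_1=b_\lambda$, $u_2=b_2$ and $v_2=v$. The residuals are $\sqrt\alpha$ times functions independent of $\alpha$ and $u_b$, so we can fix $\alpha$ small enough to meet the tolerances. Neither $u_1$ nor $u_2$ is optimal, so a sufficiently strict stopping test does not end the run.

In the third iteration, $\tilde y=\varepsilon_3\varphi$ and $\tilde p=-T\varphi$ meet the tolerance for every $T>0$. As $T\to\infty$, we have $u_3\to u_b$ in $L^2(\Omega)$, and

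$$\hat J(u_3)-\hat J(u^*)\to\tfrac\pi2\alpha u_b^2+\pi\alpha u_b.$$

The right side of (1.2) is linear in $u_b$. Hence (1.2) fails at $k=3$ when $u_b$ and then $T$ are chosen large.

## 6. Conclusion

The convergence estimate of Schindele and Borzì was proved with its stated constants for admissible starting points and all $k\ge1$. The linear case needs no further hypothesis, and the bilinear case needs Assumption 1. The proof uses the proximal inequality (4.5) at two comparison points. One gives the usual energy recursion. The other bounds the energy independently of earlier errors, so that only the tail of the error series has to be summed.
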